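# Leaders in Place of Actuators: Q − P + 2 Heterogeneous Leaders Are the Threshold for Well-Posed Smooth Containment of High-Order Underactuated Followers

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how many heterogeneous leaders are needed to contain a linear follower with $P\ge1$ inputs and $Q>P$ outputs. Such a follower generically cannot track any leader, so designs based on the regulator equations apply only to a set of data of measure zero. We consider neutrally stable leaders with distinct eigenvalues, and ask for exact asymptotic containment from all initial conditions. With at most $Q-P$ leaders, this is impossible for almost all data, whatever the control. With $Q-P+1$ leaders, it is impossible for almost all data if the follower's state must have bounded derivatives of all orders. With $Q-P+2$ leaders, it is achieved with such signals on an open set of data, for almost every follower whose order exceeds an explicit bound. This open set surrounds almost every instance that satisfies the regulator equations. The protocol is distributed, uses the follower's own model, and converges exponentially. It replaces constant convex weights by nonlinear functions of the leaders' states. An example with one input, two outputs and five states is verified analytically.

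## I. Introduction

In the containment control problem, a group of followers must enter the moving convex hull of several leaders while communicating only with their neighbors [1]. The hull describes a safe region, and any point of it is acceptable. Nevertheless, the standard designs select one point in advance, namely a constant convex combination of the leaders, and make the follower track it.

For non-identical followers and identical leaders, this reduction leads to cooperative output regulation [2]–[4]. Mazouchi, Tatari, Kiumarsi and Modares [5] extended it to the fully-heterogeneous containment control problem (FHCCP), in which the leaders also differ. Each follower computes constant normalized levels of influence (NLIs) from the graph, estimates its leaders, and tracks the resulting combination. These designs assume that the regulator equations are solvable. For linear protocols, conditions of this type are necessary in output synchronization [6] and in containment with identical leaders [7]. Recent work dispenses with the leaders' models, but takes square minimum-phase followers [8]. Time-varying regulator equations are studied in [9] for single-input single-output plants.

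Behind these hypotheses lies a classical obstruction: the linear regulator problem can be solvable on an open set of data only if there are at least as many inputs as regulated outputs [10], [11]. If a follower has $P$ inputs and $Q>P$ outputs, an arbitrarily small change of a leader's output matrix destroys the regulator equations. Additional identical leaders do not help, since they may all start from the same state. Heterogeneous leaders, however, generically cannot stay together. This suggests that the convex weights might serve as the missing inputs. The difficulty is that the weights must stay nonnegative for all initial conditions, and that the hull repeatedly degenerates.

We show that this idea works and find how many leaders it takes. We know of no earlier result that gives exact containment, from all initial conditions, on an open set of data with $P<Q$. For neutrally stable leaders with distinct eigenvalues, the results are as follows.

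1. With at most $Q-P$ leaders, containment is impossible for almost all data. With $Q-P+1$ leaders, the same holds for containment with smooth bounded signals (Theorem 1).
2. With $Q-P+2$ leaders, a distributed nonlinear protocol achieves containment with such signals throughout a neighborhood of suitable nominal data (Theorems 2 and 3). For followers of order at least an explicit $N_0$, almost all data satisfying the regulator equations are suitable (Corollary 1).

For almost all data in that neighborhood, no leader can be tracked and no linear steady state achieves containment. The second result is local, and we do not estimate the size of the neighborhood. We also leave open whether nonsmooth signals can save one leader.

Several ideas come from elsewhere. That generic underdetermined linear differential operators are solvable is a principle of Gromov [12, §2.3.8]. His theorem does not apply here, because our coefficients are generated by finitely many exo-systems. Lemma 5 combines an index count in the spirit of Malgrange [13] with the stratification of a family of operators by corank, as used in [14]. Lemma 4 uses the controllability test of [15]. The feedforward structure is that of [16], and the observer is that of [5] and [17].

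**Notations:** $|\cdot|$ is the Euclidean norm, $Co$ the convex hull, $\mathrm{col}$ a stacked column, $e_l$ the $l$-th unit vector, and $M^+$ the Moore–Penrose inverse. "Null" and "almost all" refer to Lebesgue measure. "Smooth" means $C^\infty$.

## II. Preliminaries

The agents communicate over a fixed digraph with weights $a_{ij}\ge0$, where $a_{ij}>0$ if agent $i$ receives information from agent $j$. Leaders receive no information. A leader is *influential* for a follower if it has a directed path to that follower.

**Assumption 1.** Agents have unique labels, and each follower knows the labels of its influential leaders and of those of its neighbors. Algorithm 1 of [5] supplies these sets.

For $r>0$, let $\mathcal H_r$ be the real Hilbert space of power series $\sum a_jt^j$ with real coefficients and $\sum a_j^2r^{2j}<\infty$. We use the following standard facts.

**(F1)** If $S$ is skew-symmetric, there are times $T_l\to\infty$ with $e^{ST_l}\to I$.

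**(F2)** A nonzero real-analytic function on a connected open set has a null zero set. If $(D,t)\mapsto Y(D,t)$ is a submersion, then for almost all $D$ the curve $Y(D,\cdot)$ is transversal to any given submanifold [18, Ch. 2].

**(F3)** Suppose $\mathcal A(t)$ has a simple pole at $0$ with residue $R$, and no two eigenvalues of $R$ differ by a nonzero integer. Then $\dot\zeta=\mathcal A\zeta$ has a fundamental matrix $U(t)t^R$, with $U$ holomorphic near $0$ and $U(0)=I$ [19, Ch. 4].

**(F4)** Let $E(t)$ be a real entire square matrix whose determinant has no zero on $|t|=r$. Multiplication by $E$ on vectors over $\mathcal H_r$ is injective and has closed range. The codimension of the range is the number of zeros of $\det E$ in $|t|<r$, counted with multiplicity [20]. The operator $\int_0^t$ is compact on $\mathcal H_r$.

## III. Fully-Heterogeneous Containment Control Problem: The Underactuated Case

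Fix a follower, drop its index, and number its influential leaders $1,\dots,m$. The dynamics are
$$\dot x=Ax+Bu,\qquad y=Cx,\tag{1}$$
$$\dot\omega_k=S_k\omega_k,\qquad y_k=D_k\omega_k,\qquad k=1,\dots,m,\tag{2}$$
with $x\in\mathbb R^N$, $u\in\mathbb R^P$, $y,y_k\in\mathbb R^Q$ and $\omega_k\in\mathbb R^{q_k}$. Throughout, $1\le P<Q\le N$. Put $q=\max_k q_k$, $S=\mathrm{diag}(S_k)$, $D=[D_1,\dots,D_m]$ and $\omega=\mathrm{col}(\omega_k)$. We call $\theta=(A,B,C,S,D)$ the *data*.

**Assumption 2.** Each $S_k$ is skew-symmetric, and $S$ has no repeated eigenvalue.

For a marginally stable leader without decaying modes, skew-symmetry is a choice of coordinates. Neighborhoods of $\theta$ are taken among data with skew-symmetric $S_k$.

**Problem 1.** Design $u$ so that, for all initial conditions,
$$\lim_{t\to\infty}\mathrm{dist}\big(y(t),Co(y_1(t),\dots,y_m(t))\big)=0.\tag{3}$$

**Problem 2.** (Smooth containment) Solve Problem 1 so that, whenever no $\omega_k(0)$ is zero, $x$ is smooth on some interval $[t_0,\infty)$, and $x$ and each of its derivatives are bounded there.

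Any finite-dimensional protocol with a smooth right-hand side and bounded trajectories meets the additional requirement of Problem 2.

**Definition 1.** A problem is *well posed* at $\theta$ if it is solvable for all data in a neighborhood of $\theta$.

The regulator equations for leader $k$ are
$$\Pi_kS_k=A\Pi_k+B\Gamma_k,\qquad C\Pi_k=D_k.\tag{4}$$
Assumption 5 of [5] is equivalent to (4) for every leader with a positive NLI. Suppose $S_kv=\lambda v$ with $v\neq0$, and $\lambda$ is not an eigenvalue of $A$. Then (4) puts $D_kv$ in the range of $C(\lambda I-A)^{-1}B$, which is a proper subspace of $\mathbb C^Q$. Hence (4) is solvable only on a null set of data. The following elementary lemma shows that other linear designs do no better.

**Lemma 1.** Suppose $\Pi S=A\Pi+B\Gamma$ and $C\Pi\omega\in Co(D_1\omega_1,\dots,D_m\omega_m)$ for all $\omega$. Then (4) is solvable for some $k$.

**Proof.** Take $\omega$ with only one nonzero block. Then $C\Pi_k\omega_k\in[0,1]D_k\omega_k$ for all $\omega_k$, so $C\Pi_k=a_kD_k$ for a scalar $a_k$. If some $a_k\ne0$, divide $(\Pi_k,\Gamma_k)$ by it. Otherwise the hull always contains $0$. In that case some $D_k=0$, since otherwise we could find a row $f$ and states with $fD_k\omega_k=1$ for all $k$. For that leader, (4) is trivial. $\square$

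We now introduce the coordinates used in the rest of the paper. Let $B=\mathrm{col}(B_1,B_2)$ with $B_2\in\mathbb R^{P\times P}$ invertible. This holds for almost all $B$, and after reordering the states whenever $B$ has rank $P$. Write $x=\mathrm{col}(z,0)+Bv$, with $z\in\mathbb R^n$ and $n=N-P$. Then (1) becomes
$$\dot z=Fz+Gv,\qquad y=Hz+Jv,\qquad J=CB,\tag{5}$$
together with $u=\dot v-[0,B_2^{-1}]Ax$. For fixed $B$, the map $(A,C)\mapsto(F,G,H,J)$ is linear and onto. Thus a property of almost all $(F,G,H,J)$ is a property of almost all $(A,B,C)$.

## IV. A Lower Bound on the Number of Influential Leaders

The bound in this section applies even to a controller that knows all the data and all initial states.

**Lemma 2.** Let $t_*$ be real and let $t_0,\dots,t_n$ be distinct reals. Let $f_j$ be rows with $f_jH\ne0$, and let $b_j$ be nonzero scalars. Then, for some real $F$, the square matrix with rows $[f_jHe^{F(t_j-t_*)},\,-b_j]$, $j=0,\dots,n$, is nonsingular.

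**Proof.** Choose a basis of $\mathbb R^n$ in which no $f_jH$ has a zero entry, and take $F=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ in that basis. The determinant is a sum, over injections $j:\{1,\dots,n\}\to\{0,\dots,n\}$, of nonzero multiples of $\exp\sum_l\lambda_l(t_{j(l)}-t_*)$. These are distinct exponential functions of $\lambda$, so the sum is not identically zero. $\square$

**Theorem 1.** Fix $S$ satisfying Assumption 2.

1. If $m\le Q-P$, Problem 1 is unsolvable for almost all $(A,B,C,D)$, even with arbitrary locally integrable inputs.
2. If $m=Q-P+1$, Problem 2 is unsolvable for almost all $(A,B,C,D)$.

**Proof.** Put $b=Q-P$. We may assume that $J$ has rank $P$ and $[H,J]$ has rank $Q$. Then $fH\neq0$ for every nonzero row $f$ with $fJ=0$. Choose $L\in\mathbb R^{b\times Q}$ with kernel $\mathrm{Im}\,J$, locally analytically in $J$. Define
$$Y=[y_1,\dots,y_m],\qquad Y_0=[y_2-y_1,\dots,y_m-y_1],\qquad Z=LY_0.$$
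If $y-e$ lies in the hull, then
$$Hz+Jv-cy_1-e=Y_0\beta\tag{6}$$
for some $\beta$, with $c=1$. Where $Z$ has full column rank, applying $L$ determines $\beta$, and then $v$. Thus $\zeta=\mathrm{col}(z,c)$ satisfies
$$\dot z=Fz+GW(t)(Hz-cy_1-e),\qquad\dot c=0,\qquad W=J^+(Y_0Z^+L-I).\tag{7}$$
In each part, we find for almost every $(H,J,D)$ a connected neighborhood $\mathcal N$ such that the solvable data in $\mathcal N\times\{(F,G)\}$ form a subset of a null set. Countably many such neighborhoods cover almost everything, so this proves the theorem.

*Part (1).* Fix $\omega(0)$ with all blocks nonzero. For almost all $D$, the matrix $LY(t)$ has rank $m$ on some interval $[0,\tau]$, and this persists under small changes of $(J,D)$. Choose distinct $t_0,\dots,t_n\in[0,\tau]$ and put $f_j=[1,\dots,1](LY(t_j))^+L$. Then $f_jJ=0$ and $f_jy_k(t_j)=1$ for all $k$. By (6),
$$f_j\big(Hz(t_j)-cy_1(t_j)\big)=f_je(t_j),\qquad j=0,\dots,n.$$
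Solving (7) by variation of constants gives $|\Psi\zeta(0)|\le\mathrm{const}\cdot\sup_{[0,\tau]}|e|$. Here $\Psi$ is a square matrix that is analytic in the data. At $G=0$, it is the matrix of Lemma 2. By (F2), $\Psi$ is invertible for almost all data, and then
$$1\le|\zeta(0)|\le\mathrm{const}\cdot\sup_{[0,\tau]}|e|.$$
If (3) held, the shifted trajectories $x(\cdot+T_l)$, with $T_l$ from (F1), would satisfy (6) with $\sup_{[0,\tau]}|e|\to0$. This is a contradiction.

*Part (2), Step 1: choice of initial states.* Now $Z$ is square. Put $g(t)=\det Z(t)$. We claim that for almost all $D$ there is an $\omega(0)$, with nonzero blocks, such that:

- $g$ has infinitely many real zeros, all of them simple;
- at each zero, both $LY$ and $Y_0$ have rank $b$.

In $\mathbb R^{Q\times m}$, the sets $\{\mathrm{rank}\,LY<b\}$ and $\{\mathrm{rank}\,Y_0<b\}$ are finite unions of submanifolds of codimension at least two. Off these sets, $\mathrm{rank}\,Z\ge b-1$, so $\det Z$ has a nonzero gradient. If all $\omega_k(0)\ne0$, the map $(D,t)\mapsto Y(t)$ is a submersion. Hence, by (F2), for almost all $D$ the curve $Y(t)$ misses both sets and $g$ has only simple zeros. This holds simultaneously for all $\omega(0)$ in a countable dense set $\Omega$ of states with nonzero blocks.

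It remains to produce zeros. Since $m\ge2$, Assumption 2 lets us number the leaders so that $S_m\neq0$. Let $h(t)$ be the row of cofactors of the last column of $Z(t)$, and let $a(t)=h(t)LD_m$. Then $g(0)$ and $\dot g(0)$ are affine in $\omega_m(0)$, with linear parts $a(0)$ and $\dot a(0)+a(0)S_m$. These rows are independent if $h(0)\ne0$ and $LD_m=h(0)^Td^T$ with $S_md\ne0$, because $S_md\perp d$. They are polynomial in $D$ and in the other initial states. So for almost all $D$, some $\omega(0)$ gives $g(0)=0$ and $\dot g(0)=1$. For a nearby point of $\Omega$, the function $g$ still changes sign, and by (F1) it does so infinitely often. This proves the claim.

*Step 2: the poles of (7).* Take consecutive zeros $t_0<\dots<t_n$ of $g$, and $t_*<t_0$ with no zero in $[t_*,t_0)$. This configuration persists for nearby $(J,D)$. At $t_j$, write $\mathrm{adj}\,Z=\bar r_j\bar f_j$, a nonzero column times a nonzero row. The residue of $W$ at $t_j$ is $r_jf_j$, where
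$$r_j=J^+Y_0(t_j)\bar r_j/\dot g(t_j),\qquad f_j=\bar f_jL.$$
The vector $Y_0\bar r_j$ is nonzero and lies in $\ker L=\mathrm{Im}\,J$, so $r_j\ne0$. Also $f_jJ=0$ and $f_jY_0(t_j)=0$. Since $LY(t_j)$ has rank $b$, it follows that $f_jy_1(t_j)\neq0$. With $e=0$, the coefficient matrix of (7) therefore has at most a simple pole at $t_j$, with residue
$$R_j=\mathrm{col}(Gr_j,0)\;f_j[H,-y_1(t_j)].$$
Its eigenvalues are $0$ and $\lambda_j=f_jHGr_j$. The latter is a nonzero linear function of $G$. Discarding a null set, we assume that no $\lambda_j$ is an integer. In particular, each $R_j$ is diagonalizable.

*Step 3: monodromy.* Suppose Problem 2 is solvable. By the Arzelà–Ascoli theorem, a subsequence of $x(\cdot+T_l)$ converges locally, with all derivatives, to a smooth trajectory on $\mathbb R$ whose output lies in the hull at all times. Hence $\zeta=\mathrm{col}(z,1)$ is smooth and solves (7), with $e=0$, off the zeros of $g$.

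Apply (F3) at $t_j$. On each side of $t_j$, the function $U^{-1}\zeta$ is a constant vector in $\ker R_j$ plus a constant vector times $|t-t_j|^{\lambda_j}$. Smoothness forces the second term to vanish, and forces the two constants in $\ker R_j$ to agree. Thus $\zeta$ is holomorphic near the segment $[t_*,t_n]$.

Let $M_j$ be the monodromy matrix of (7) along a loop from $t_*$ that follows this segment, passes above the earlier poles, circles $t_j$ once, and returns the same way. Then $(M_j-I)\zeta(t_*)=0$ for all $j$. So every minor of order $n+1$ of $\mathrm{col}_j(M_j-I)$ vanishes. These minors are analytic on $\mathcal N\times\{(F,G)\}$.

To see that they do not all vanish identically, take $F$ from Lemma 2, with $b_j=f_jy_1(t_j)$. Take $G=\varepsilon G_0$, where $G_0r_j\ne0$ for all $j$. With $\Phi(t)=\mathrm{diag}(e^{F(t-t_*)},1)$, the first Picard iterate and the residue theorem give
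$$M_j-I=2\pi\mathrm i\,\varepsilon\,\Phi(t_j)^{-1}\mathrm{col}(G_0r_j,0)\,\big[f_jHe^{F(t_j-t_*)},\,-b_j\big]+O(\varepsilon^2).$$
By Lemma 2, the first-order terms have no common nonzero null vector. So some minor is nonzero for small $\varepsilon\neq0$, and (F2) finishes the proof. $\square$

## V. Construction of State-Dependent Levels of Influence

In this section, $m=Q-P+2$. We construct convex weights that depend on the leaders' states, so that the weighted combination of the leaders is an output trajectory of the follower.

**Definition 2.** For each $k$, choose an eigenvector of $S_k$ and let $d_k\in\mathbb C^Q$ be its image under $D_k$. A *direction matrix* $\Xi$ is obtained by deleting one column of $[d_1,\dots,d_m]$.

Up to column scaling, there are finitely many direction matrices. Let $B'$ and $J'$ consist of the first $P-1$ columns of $B$ and $J$.

**Assumption 3.** The nominal data $\theta^0$ satisfy Assumption 2, $B$ has rank $P$, and (4) is solvable for every $k$. Moreover, for every direction matrix,
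$$\det[CB',\Xi]\ne0,\qquad\mathrm{rank}\begin{bmatrix}A-\lambda I&B&0\\C&0&\Xi\end{bmatrix}=N+Q\quad\text{for all }\lambda\in\mathbb C.\tag{8}$$

Condition (8) treats the leaders' directions as additional inputs. It implies that $(A,B)$ is controllable.

**Lemma 3.** Let $S$ satisfy Assumption 2 and let $N\ge P+mq$. For almost all $(A,B,C,\Gamma)$, the equation $\Pi S=A\Pi+B\Gamma$ has a unique solution, and the data with $D=C\Pi$ satisfy Assumption 3.

**Proof.** For almost all $(A,B,\Gamma)$, the pair $(A,B)$ is controllable, $A$ and $S$ have disjoint spectra, and $[B,\Pi]$ has full column rank. The last condition is rational in the data, so one example suffices to justify it. Let $b_1$ be the first column of $B$, and take $(A,b_1)$ controllable. Let $\Gamma$ have only its first row nonzero, and let this row annihilate no eigenvector of $S$. In an eigenbasis of $S$, the columns of $\Pi$ are then nonzero multiples of $(\lambda_jI-A)^{-1}b_1$. Together with $b_1$ they are independent, and the other columns of $B$ can be chosen to keep independence.

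Fix such a triple and a choice of $m-1$ eigenvectors as in Definition 2, with eigenvalues $\lambda_k$. Let $p_k$ be their images under $\Pi$, so that $\Xi=C[p_k]$. The determinant in (8) is a nonzero polynomial in $C$. The rank condition at $\lambda$ says that $C$ maps
$$V_\lambda=\{x:(A-\lambda I)x\in\mathrm{Im}\,B\}+\mathrm{span}\{p_k\}$$
onto $\mathbb C^Q$. The first summand has dimension $P$, and $(A-\lambda I)p_k\equiv(\lambda_k-\lambda)p_k$ modulo $\mathrm{Im}\,B$. Hence $\dim V_\lambda=Q+1$, except at the values $\lambda_k$, where $\dim V_\lambda=Q$.

The complex matrices $C$ that fail at $\lambda$ thus have codimension two, or codimension one at the exceptional values. So the algebraic set of failing pairs $(\lambda,C)$ has dimension less than $QN$. Its projection lies in a proper algebraic subset of $\mathbb C^{Q\times N}$, whose real points form a null set. $\square$

To treat all amplitudes of the leaders at once, consider the compact manifold
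$$\mathcal K=\{p=(w_1,\dots,w_m,\rho):\ w_k\in\mathbb R^{q_k},\ \rho\in\mathbb R^m,\ |w_k|=|\rho|=1\},$$
with the flow $\varphi_tp=(e^{S_1t}w_1,\dots,e^{S_mt}w_m,\rho)$. The vector $\rho$ will record the inverse amplitudes. Put $Y(p)=[D_1w_1,\dots,D_mw_m]$. For a forcing term $e$, we seek $(z,v,\gamma)$, with $\gamma\in\mathbb R^m$, such that
$$\dot z=Fz+Gv,\qquad Hz+Jv-Y(\varphi_tp)\gamma=e,\qquad\rho^T\gamma=0.\tag{9}$$
Write $v=\mathrm{col}(v',v_P)$. The coefficient of $(v',\gamma)$ in the last two equations is the square matrix
$$E(t)=\begin{bmatrix}J'&-Y(\varphi_tp)\\0&\rho^T\end{bmatrix},\qquad\Delta(t)=\det E(t).$$
Where $\Delta\ne0$, we can eliminate $(v',\gamma)$. For $e=0$, this leaves a single-input system
$$\dot z=\hat F(t)z+\hat g(t)v_P.\tag{10}$$

**Lemma 4.** Under Assumption 3, for every $p\in\mathcal K$, the function $\Delta$ vanishes at $t=0$ to order less than $s:=mq^{m-1}$. Moreover, (10) is controllable on every real interval that contains no zero of $\Delta$.

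**Proof.** Expand $w_k$ in eigenvectors of $S_k$. Among the eigenvalues that occur, let $\mathrm i\nu_k$ have the largest imaginary part, and let $d_k$ be the image under $D_k$ of the corresponding component. The $\nu_k$ are distinct. Let $k_0$ minimize $\nu_k$ among the indices with $\rho_k\neq0$.

Multiply the column of $E$ that belongs to $\gamma_k$ by $e^{-\mathrm i\nu_kt}$, and multiply the last row by $e^{\mathrm i\nu_{k_0}t}/\rho_{k_0}$. These scalings do not change (10). As $\mathrm{Im}\,t\to-\infty$, the scaled matrix converges, uniformly in $\mathrm{Re}\,t$, to
$$\begin{bmatrix}J'&-[d_1,\dots,d_m]\\0&e_{k_0}^T\end{bmatrix}.$$
By (8), with $\Xi$ omitting $d_{k_0}$, this limit is invertible. So $\Delta\not\equiv0$. Expansion along the last row shows that $\Delta$ is a combination of at most $s$ exponentials. The Vandermonde determinant then bounds its order of vanishing by $s-1$.

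It also follows that $(\hat F,\hat g)$ converges to a constant pair $(F_\infty,g_\infty)$. By Cauchy's estimates, all derivatives of $(\hat F,\hat g)$ tend to zero. The limit pair results from eliminating $v'$ and $\beta$ from $\dot z=Fz+Gv$, $Hz+Jv=\Xi\beta$. Hence $\mathrm{rank}[F_\infty-\lambda I,g_\infty]$ equals the rank in (8) minus $P+Q$, which is $n$. The limit pair is therefore controllable.

Define $g_0=\hat g$ and $g_{j+1}=\hat Fg_j-\dot g_j$. The meromorphic function $\det[g_0,\dots,g_{n-1}]$ tends to the nonzero Kalman determinant of the limit pair, so its zeros are isolated. If a row $\psi$ satisfies $\dot\psi=-\psi\hat F$ and $\psi\hat g=0$ on an interval, then $\psi g_j=0$ for all $j$. Thus $\psi=0$, which proves controllability. $\square$

The zeros of $\Delta$ include all instants at which the weights lose control authority. To pass through them, define
$$T_r:\mathbb R^n\times\mathcal H_r^P\times\mathcal H_r^m\to\mathcal H_r^{Q+1},\qquad T_r(z_0,v,\gamma)=\mathrm{col}\big(Hz+Jv-Y(\varphi_tp)\gamma,\ \rho^T\gamma\big),$$
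where $\dot z=Fz+Gv$ and $z(0)=z_0$. This bounded operator depends smoothly on the data and on $p$.

**Assumption 4.** At the nominal data, for every $p\in\mathcal K$, the operator $T_r$ is onto for some $r>0$.

**Lemma 5.** Fix $S$ satisfying Assumption 2, and let
$$N\ge N_0:=P\big(1+mq^{m-1}+mq(Q+1)\big),\qquad m=Q-P+2.\tag{11}$$
For almost every $(A,B,C)$, every $D$ for which Assumption 3 holds also satisfies Assumption 4.

**Proof.** Put $\ell=\lfloor n/P\rfloor$. By (11), $d:=\ell-s\ge mq(Q+1)$, which exceeds the dimension of the space of pairs $(D,p)$.

Fix a rational $r>0$ and write $T=T_r$. Let $\mathcal U_r$ be the open set of $\vartheta=(F,G,H,J,D,p)$ such that:

- $[G,FG,\dots,F^{\ell-1}G]$ has full column rank;
- $\Delta$ has no zero on $|t|=r$, and has fewer than $s$ zeros in $|t|<r$.

We show that the points of $\mathcal U_r$ at which $T$ is not onto lie in countably many submanifolds of codimension $d$. The projection of these submanifolds to the space of $(F,G,H,J)$ is null. This proves the lemma: the first condition above is generic, and by Lemma 4 the second holds for all small $r$.

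*Step 1: a subspace on which $T$ is almost onto.* Let $\vartheta\in\mathcal U_r$. Choose a row $c$ with $cF^jG=0$ for $j<\ell-1$ and $cF^{\ell-1}G=e_P^T$. The rows $c,cF,\dots,cF^{\ell-1}$ are independent, and $\chi=cz$ satisfies
$$\chi^{(j)}=cF^jz\quad(j<\ell),\qquad\chi^{(\ell)}=cF^\ell z+v_P.\tag{12}$$
In particular, every polynomial occurs as $\chi$ for some $\xi=(z_0,v,\gamma)$.

Let $\mathcal X_0=\{\xi:\chi\equiv0\}$. By (12), this space is parametrized by $z_0$ in a subspace of dimension $n-\ell$ and by arbitrary $(v',\gamma)$, with $v_P=-cF^\ell z$. On $\mathcal X_0$, the operator $T$ equals $E(t)\,\mathrm{col}(v',\gamma)$ plus a compact operator. By (F4), $T|_{\mathcal X_0}$ is Fredholm with index greater than $n-\ell-s$.

An element of its kernel solves (10) with $v_P=-cF^\ell z$. It is therefore determined by the value of $z$ at one real point where $\Delta\neq0$, and this value lies in a subspace of dimension $n-\ell$. Consequently,
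$$\mathrm{codim}\,T\mathcal X_0<s.\tag{13}$$
In particular, $T$ has closed range of finite codimension.

*Step 2: perturbations of $H$.* Suppose that $f\neq0$ is orthogonal to the range of $T$. One of its first $Q$ components, say $f_l$, is nonzero. Otherwise $\langle f_{Q+1},\rho^T\gamma\rangle=0$ for all $\gamma$, which forces $f=0$.

For a polynomial $a$ of degree less than $\ell$, perturb $H$ in the direction $e_lc\,a(F)$. Let $T_a$ be the derivative of $T$ in this direction. By (12),
$$\Lambda_a(\xi):=\langle f,T_a\xi\rangle=\langle f_l,\,a(d/dt)\chi\rangle.$$
If $a\ne0$, then $a(d/dt)$ maps the polynomials onto the polynomials, which are dense in $\mathcal H_r$. Thus $a\mapsto\Lambda_a$ is injective.

If $\Lambda_a$ vanishes on $\ker T$, then $\Lambda_a=\langle f',T\,\cdot\,\rangle$ for some $f'$, because the range is closed. Since $\Lambda_a$ vanishes on $\mathcal X_0$, we have $f'\perp T\mathcal X_0$. By (13), such polynomials $a$ form a space of dimension less than $s$. Hence there are $\xi_1,\dots,\xi_d\in\ker T$ for which the $d$ linear forms $a\mapsto\Lambda_a(\xi_j)$ are independent.

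*Step 3: stratification by corank.* Let $\mathcal Z_\kappa\subset\mathcal U_r$ be the set where the range of $T$ has codimension $\kappa\ge1$. Fix $\vartheta_0\in\mathcal Z_\kappa$, with $f$ and $\xi_j$ as in Step 2. Let $\mathcal P$ be the orthogonal projection onto the range of $T(\vartheta_0)$. Near $\vartheta_0$, the operator $\mathcal PT(\vartheta)$ maps onto that range and has a smooth right inverse $\mathcal R(\vartheta)$. Define
$$\xi_j(\vartheta)=\xi_j-\mathcal R(\vartheta)\mathcal PT(\vartheta)\xi_j,\qquad h_j(\vartheta)=\langle f,T(\vartheta)\xi_j(\vartheta)\rangle.$$
Then $\mathcal PT(\vartheta)\xi_j(\vartheta)=0$. The range of $T(\vartheta)$ and the $\kappa$-dimensional space $\ker\mathcal P$ together span $\mathcal H_r^{Q+1}$. If $\vartheta\in\mathcal Z_\kappa$, their sum is direct, so $T(\vartheta)\xi_j(\vartheta)=0$ and $h_j(\vartheta)=0$.

Because $f$ is orthogonal to the range of $T(\vartheta_0)$, the derivative of $h_j$ at $\vartheta_0$ in the direction used in Step 2 is $\Lambda_a(\xi_j)$. The differentials of $h_1,\dots,h_d$ are therefore independent. So $\mathcal Z_\kappa$ lies locally in a submanifold of codimension $d$, and countably many such pieces cover it. $\square$

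The next theorem provides the virtual exo-system that replaces the one in [5]. Its state is $\omega$, and its output is a nonlinear function of $\omega$.

**Theorem 2.** Let $m=Q-P+2$, and let $\theta^0$ satisfy Assumptions 3 and 4. Then there are a ball $\Theta$ around $\theta^0$ and maps $\pi(\theta,\omega)\in\mathbb R^N$ and $\mu(\theta,\omega)\in\mathbb R^P$ with the following properties.

1. For all $\theta\in\Theta$, along every solution of (2),
$$\tfrac{d}{dt}\pi=A\pi+B\mu,\qquad C\pi\in Co(y_1,\dots,y_m).\tag{14}$$
2. Both maps are smooth where no $\omega_k$ is zero, and vanish where some $\omega_k$ is zero.
3. For some constant $c_0$, the map $\pi$ satisfies
$$|\pi(\theta,\omega)-\pi(\theta',\omega')|\le c_0\big(|\omega-\omega'|+|\omega|\,|\theta-\theta'|\big),\tag{15}$$
and so does $\mu$.

**Proof.** The proof has four steps. We shrink $\Theta$ finitely many times without comment.

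Since $(A,B)$ is controllable, the linear map $(\Pi,\Gamma)\mapsto\Pi S-A\Pi-B\Gamma$ is onto. Projecting the nominal solution of (4) onto its kernel gives a smooth pair $(\Pi,\Gamma)(\theta)$ that satisfies the first equation in (4). The defect in the second equation defines
$$e(\theta,p)=\sum_k(D_k-C\Pi_k)w_k,\qquad e(\theta^0,\cdot)=0.$$
From now on, (9) is forced by $e(\theta,\varphi_tp)$. We write $\xi=(z,v,\gamma)$ for its solutions, and usually omit $\theta$.

*Step 1: solutions on a short interval.* By Assumption 4, near each point $(\theta^0,p_0)$ some $T_r$ has the smooth right inverse $T_r^*(T_rT_r^*)^{-1}$. Applying it to $\mathrm{col}(e,0)$ solves (9) for $|t|<r$.

Cover $\mathcal K$ by finitely many such neighborhoods, and let $\delta$ be half the smallest radius. Combine the solutions with a partition of unity in $p$, whose coefficients do not depend on $t$. This gives solutions $\xi(p;t)$ of (9) for $|t|\le\delta$. They depend smoothly on $(\theta,p)$ in the supremum norm, and they vanish at $\theta=\theta^0$.

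*Step 2: joining consecutive solutions.* On $[0,\delta]$, the difference
$$\xi^\circ(p;t)=\xi(\varphi_\delta p;t-\delta)-\xi(p;t)$$
solves the homogeneous equation (9). For each $p_0$, choose $[t_1,t_2]\subset(0,\delta)$ on which the nominal $\Delta$ has no zero. By Lemma 4, the controllability Gramian of (10) on this interval is invertible, and it remains so near $(\theta^0,p_0)$. Define a homogeneous solution as follows:

- on $[0,t_1)$, it is zero;
- on $[t_1,t_2)$, it is generated by the minimum-energy input $v_P$ that steers $z$ from $0$ to $z^\circ(p;t_2)$;
- on $[t_2,\delta]$, it equals $\xi^\circ$.

Its $z$-component is continuous, and its other components are piecewise continuous. Combine these solutions with a finite partition of unity in $p$, and add $\xi$. The result $\xi^\dagger(p;t)$ solves (9) on $[0,\delta]$. It is smooth in $(\theta,p)$ in the supremum norm, vanishes at $\theta^0$, and satisfies
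$$z^\dagger(p;\delta)=z(\varphi_\delta p;0)=z^\dagger(\varphi_\delta p;0).\tag{16}$$

*Step 3: averaging.* Define
$$\bar\xi(p)=(\bar z,\bar v,\bar\gamma)(p)=\frac1\delta\int_0^\delta\xi^\dagger(\varphi_{-t}p;t)\,dt.$$
Differentiation under the integral shows that $\bar\xi$ is smooth in $(\theta,p)$.

Fix $p$ and an offset $\tau\in[0,\delta)$. For each integer $j$, place the segment $\xi^\dagger(\varphi_{\tau+j\delta}p;\cdot)$ on the interval $[\tau+j\delta,\tau+(j+1)\delta)$. By (16), the $z$-component is continuous, so we obtain a solution of (9) on $\mathbb R$. The average of these solutions over $\tau$ is $t\mapsto\bar\xi(\varphi_tp)$. Since the integral form of (9) is preserved by averaging, this function also solves (9).

Returning to the coordinates of (1), we get smooth maps $\bar x,\bar u$ on $\Theta\times\mathcal K$ such that, along the flow,
$$\tfrac d{dt}\bar x=A\bar x+B\bar u,\qquad C\bar x=e+Y\bar\gamma,\qquad\rho^T\bar\gamma=0.$$
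Since $\bar\gamma=0$ at $\theta^0$ and $\mathcal K$ is compact, we may assume $|\bar\gamma|\le1/2$.

*Step 4: restoring the amplitudes.* Suppose no $\omega_k$ is zero. Put $w_k=\omega_k/|\omega_k|$, and let $\rho$ be the unit vector in the direction of $\mathrm{col}(1/|\omega_k|)$. This defines $p$. Put $\sigma=(\sum_k1/|\omega_k|)^{-1}$ and
$$\pi=\sigma\Big(\sum_k\Pi_kw_k+\bar x(p)\Big),\qquad\mu=\sigma\Big(\sum_k\Gamma_kw_k+\bar u(p)\Big).$$
Along (2), $\sigma$ is constant and $p$ follows the flow. This gives the first part of (14). Moreover,
$$C\pi=\sigma\sum_k(1+\bar\gamma_k)D_kw_k=\sum_k\alpha_ky_k,\qquad\alpha_k=\frac{\sigma(1+\bar\gamma_k(p))}{|\omega_k|}.$$
The weights $\alpha_k$ are positive, and they sum to one because $\rho^T\bar\gamma=0$. If some $\omega_k=0$, set $\pi=0$ and $\mu=0$. Then (14) holds because $y_k\equiv0$.

Finally, $\sigma\le\min_k|\omega_k|$, $|\partial\sigma/\partial\omega_k|\le1$, and $|\partial p/\partial\omega_k|\le\mathrm{const}/|\omega_k|$. Hence $\pi$ and $\mu$ are continuous. Where they are smooth, their $\omega$-derivatives are bounded and their $\theta$-derivatives are $O(|\omega|)$. A line segment meets the set where some $\omega_k=0$ either in finitely many points or in its entirety. Integration along segments gives (15). $\square$

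## VI. Distributed Solution to Containment Control Problem with Underactuated Followers

We now restore the follower index $i$. For each influential leader $k$, follower $i$ runs the adaptive distributed observer of [5], [17]:
$$\dot S_i^k=\sum_ja_{ij}(S_j^k-S_i^k),\qquad\dot D_i^k=\sum_ja_{ij}(D_j^k-D_i^k),$$
$$\dot\eta_i^k=S_i^k\eta_i^k+\sum_ja_{ij}(\eta_j^k-\eta_i^k).\tag{17}$$
The sums run over leader $k$ and the followers reachable from it, with $(S_k^k,D_k^k,\eta_k^k)=(S_k,D_k,\omega_k)$.

Suppose follower $i$ selects $Q-P_i+2$ of its influential leaders, with nominal data $\theta_i^0$ satisfying Assumptions 3 and 4. Let $\Theta_i,\pi_i,\mu_i$ be given by Theorem 2. Let $\varpi_i$ be a smooth Lipschitz map from arbitrary tuples of matrices into $\Theta_i$ that is the identity on a smaller ball $\Theta_i'$ around $\theta_i^0$. One obtains such a map by taking skew-symmetric parts and applying a radial cutoff.

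Let $\hat\theta_i$ be the image under $\varpi_i$ of the follower's own $(A_i,B_i,C_i)$ together with its estimates of the selected leaders' matrices. Let $\eta_i$ stack the corresponding $\eta_i^k$. The control protocol is
$$u_i=\mu_i(\hat\theta_i,\eta_i)+K_i\big(x_i-\pi_i(\hat\theta_i,\eta_i)\big),\tag{18}$$
where $A_i+B_iK_i$ is Hurwitz. Such a $K_i$ exists if $\Theta_i$ is small, since controllability is an open property. No global information about the graph is used.

**Theorem 3.** Let Assumption 1 hold, and let all $S_k$ be skew-symmetric. Suppose follower $i$ is as above and its actual data $\theta_i$ lie in $\Theta_i'$. Then (17)–(18) solves Problem 2 for this follower. Its state and input are bounded, and the distance in (3) decays exponentially, for all initial conditions. If these hypotheses hold for every follower, the FHCCP is solved.

**Proof.** Fix $k$. Let $\mathcal L_k$ be the follower block of the Laplacian of the subgraph reachable from leader $k$. It is a nonsingular M-matrix, so $-\mathcal L_k$ is Hurwitz. Hence the errors $\tilde S_i^k=S_i^k-S_k$ and $D_i^k-D_k$ decay exponentially. The stacked state error satisfies
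$$\dot{\tilde\eta}=(I\otimes S_k-\mathcal L_k\otimes I)\tilde\eta+\mathrm{diag}(\tilde S_i^k)(\tilde\eta+\mathbf 1\otimes\omega_k).$$
The constant matrix is Hurwitz and $\omega_k$ is bounded, so $\tilde\eta$ also decays exponentially.

Put $\tilde x_i=x_i-\pi_i(\theta_i,\omega)$, where $\omega$ stacks the states of the selected leaders. By (14) and (18),
$$\dot{\tilde x}_i=(A_i+B_iK_i)\tilde x_i+B_i\varepsilon_i,$$
where $\varepsilon_i$ is the value of $\mu_i-K_i\pi_i$ at $(\hat\theta_i,\eta_i)$ minus its value at $(\theta_i,\omega)$. By (15), $\varepsilon_i$ decays exponentially, and so does $\tilde x_i$. Since $C_i\pi_i$ lies in the hull, (3) follows with an exponential rate. Boundedness of $x_i$ and $u_i$ follows from (15).

If no $\omega_k(0)$ is zero, the estimates eventually stay in a compact set on which (18) is smooth. The closed loop is then a smooth system evolving in a compact set, so every derivative of $x_i$ is bounded. $\square$

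**Corollary 1.** Let $1\le P<Q$, let Assumption 1 hold, and let the follower have $m$ influential leaders whose matrices $S_k$ satisfy Assumption 2. Let $N\ge N_0$, with $N_0$ given by (11). Then Problem 2 is well posed for some $(A,B,C,D)$ if and only if
$$m\ge Q-P+2.$$
In that case, for almost every follower, it is well posed at almost every point of the linear space of matrices $D$ that satisfy (4) for all $k$.

**Proof.** If $m\le Q-P+1$, the solvable data lie in a null set by Theorem 1, so they contain no open set. Otherwise, select $Q-P+2$ leaders. For almost every follower, $\Gamma\mapsto C\Pi$ is a linear map onto the space in the statement. By Lemma 3 and Fubini's theorem, almost every point of that space satisfies Assumption 3 for the selected leaders. Lemma 5 gives Assumption 4, and Theorem 3 applies. $\square$

**Remark 1.** For almost all data in $\Theta_i'$, equation (4) is unsolvable for every leader. By Lemma 1, the nonlinearity of $\pi_i$ is then unavoidable. Heterogeneity is also essential: identical leaders with a common initial state act as one leader, to which Theorem 1 applies.

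**Remark 2.** The bound $N_0$ is crude, but some condition on the order is needed. Let $N=Q$, $C=I$ and all $q_k\ge2$, and take a row $f\ne0$ with $fB=0$. For almost all data, the rows $fD_k$ and $f(D_kS_k-AD_k)$ are independent. We can then choose initial states with $fy_k(0)=0$ and $f(\dot y_k-Ay_k)(0)=1$ for all $k$. A smooth trajectory in the hull would satisfy $fy(t)=t(1+fAy(0))+o(t)$, whereas (1) gives $fy(t)=t\,fAy(0)+o(t)$. By the limiting argument in the proof of Theorem 1, Problem 2 is unsolvable for these data, whatever the number of leaders.

## VII. Example

Consider a follower with one input, two outputs and five states,
$$\chi^{(5)}=u,\qquad y=\mathrm{col}(\chi,\chi^{(4)}),$$
and three leaders with distinct frequencies $\nu_k>0$,
$$S_k=\begin{bmatrix}0&\nu_k\\-\nu_k&0\end{bmatrix},\qquad D_k=\begin{bmatrix}1&0\\\nu_k^4&0\end{bmatrix}.$$
Equation (4) holds, with $\chi$ equal to the first component of $\omega_k$. Every direction matrix is invertible and $(A,B)$ is controllable, so Assumption 3 holds. The order is below $N_0$, so we verify Assumption 4 directly.

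Fix $p$. Let $h_k(t)$ be the first component of $e^{S_kt}w_k$, which is a nonzero sinusoid. Choose $r$ so that $\Delta$ has no zero in $0<|t|\le r$. The range of $T_r$ contains $\Delta\cdot\mathcal H_r^3$, so it is closed. For the same reason, a functional $(f_1,f_2,f_3)$ that annihilates the range consists of finite combinations of derivatives of the Dirac distribution at $0$. Varying $\chi$ and $\gamma_k$ gives
$$f_1=-f_2^{(4)},\qquad h_k\big(\nu_k^4f_2-f_2^{(4)}\big)=\rho_kf_3,\qquad k=1,2,3.$$
Choose $c\in\mathbb R^3\setminus\{0\}$ with $\rho^Tc=0$ and at most two nonzero entries, and put $h=\sum_kc_kh_k$. Then
$$h^{(4)}f_2=h\,f_2^{(4)}.$$
The function $h$ is a nonzero combination of at most four exponentials, so it vanishes at $0$ to some order $a\le3$. If $f_2\ne0$ had order $j$, the left side would have order at most $j$, and the right side would have order $j+4-a>j$. Hence $f_2=0$, and then $f_1=f_3=0$. Thus $T_r$ is onto.

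By Theorem 3, exact containment holds for all sufficiently small perturbations of $A$, $B$, $C$, the $D_k$ and the frequencies. For instance, replace each entry $\nu_k^4$ of $D_k$ by $\nu_k^4+\varepsilon$, with $\varepsilon\neq0$ small. The follower can then track none of the three leaders, so the design of [5] does not apply. Yet (17)–(18) drives it exponentially into their triangle from every initial condition. By Theorem 1, for almost all nearby data, no two of these leaders suffice for Problem 2.

## VIII. Conclusion

This paper studied the containment of followers with fewer inputs than outputs by neutrally stable leaders with distinct eigenvalues. For followers of order at least $N_0$, smooth containment can be well posed exactly when there are at least $Q-P+2$ influential leaders. A distributed protocol with state-dependent levels of influence attains this number near almost every instance that satisfies the regulator equations. Without the smoothness requirement, the least number is either $Q-P+1$ or $Q-P+2$. Deciding between these two values, finding the least admissible order, and estimating the size of the solvable neighborhoods remain open.
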